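\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Pseudorange Rigidity with Unknown Clock Skews\\ in One-Way Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positioning from times of arrival requires estimating the clocks of the agents along with their positions. When each clock has only an unknown bias, Cros, Prieur, Amblard and Da~Rocha computed the generic rank of the rigidity matrix. They left open the case of directed networks whose clocks also have unknown skews. This paper extends their theorem to skewed clocks, in every dimension $d\ge2$. Each agent broadcasts once, and the agents are divided into classes that share an unknown skew. We assume generic positions and emission times, and that no two agents of different classes hear each other in both directions. We prove that the measurements are independent if and only if the size of each nonempty set of arcs is less than the sum of its distance rigidity rank, its graphic rank, and the number of classes that receive it. An exact rank formula is given. With one class it is the theorem of Cros et al. With one class per agent it characterizes joint position-clock rigidity for all one-way networks. We deduce a deterministic polynomial-time test in dimensions two and three, and determine which simple graphs have a rigid orientation.
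\end{abstract}

\section{Introduction}

Satellite navigation and ultra-wideband localization turn the timestamps of radio signals into positions. The timestamps come from imperfect clocks. A clock differs from the reference time by a bias, and it also runs at its own rate, called its skew. If the signals are sent at different times, an error on the skew accumulates between the emissions and is then multiplied by the speed of light. A network with ordinary oscillators must therefore estimate positions, biases and skews together. Whether its measurements suffice is a question of rigidity.

Two cases have been studied. Cros, Prieur, Amblard and Da~Rocha \cite{cros} treated directed networks without skews. Their main theorem identifies the pseudorange rigidity matroid with the union of the distance rigidity matroid and the graphic matroid. Wen, Schoof and Chapman \cite{wen} included skews in their Joint Position-Clock (JPC) rigidity, but required every link to work in both directions. For directed networks with skews, Cros et al.\ showed by an example that reversing arcs can destroy rigidity, and they left this case open \cite[Section~6]{cros}. We know of no later characterization.

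This paper solves the problem for one-way networks, within a model that also contains that of \cite{cros}. The agents are divided into \emph{classes}, each with one unknown skew, and each agent broadcasts once. We assume that $d\ge2$, that positions and emission times are generic, and that two opposite arcs never join different classes. Under these assumptions, the contributions are as follows.
\begin{enumerate}
\item The rank of the rigidity matrix is computed (Theorem~\ref{the:rank}). It equals
\[
\min\Big\{|F_0|+\sum_{i\ge1}\big(r_D(F_i)+r_S(F_i)+r_W(F_i)-1\big)\Big\},
\]
where $F_0,F_1,\dots$ partition the arcs and only $F_0$ may be empty. Here $r_D$ is the distance rigidity rank, $r_S$ is the graphic rank, and $r_W$ counts the receiving classes. With a single class every directed graph is allowed, and this is \cite[Theorem~1]{cros}.
\item Rigid graphs are characterized by decompositions into three parts, which fix the positions, the biases and the skews (Corollary~\ref{cor:dec}). This reduces the rigidity test to distance rigidity in deterministic polynomial time.
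\item With one skew per agent, a simple graph has a rigid orientation if and only if it splits into a distance rigid graph and two connected graphs (Theorem~\ref{the:orient}).
\end{enumerate}
If opposite arcs do join different classes, we prove only that the formula is an upper bound. All results concern local rigidity.

Section~\ref{sec:prelim} describes the measurements and earlier work. Section~\ref{sec:rig} defines the frameworks, and Section~\ref{sec:char} characterizes their generic rigidity. Section~\ref{sec:design} treats network design, and Section~\ref{sec:concl} concludes. The main new ingredient, a splitting lemma, is proved in the appendix.

\medbreak\noindent\textbf{Notation.}
The dimension $d\ge2$ is fixed. A directed graph $\Gamma=(V,E)$ has $n\ge2$ vertices, no loops and no repeated arcs, but it may have opposite arcs. For $F\subseteq E$, $r_D(F)$ is the generic rank of the distance rigidity matrix of $F$ in $\R^d$, and $r_S(F)$ is the rank of its incidence matrix. The value of $r_D$ on the complete graph is $S_D=nd-\binom{d+1}2$ if $n>d$, and $S_D=\binom n2$ otherwise. A graph on $V$ is \emph{distance rigid} if it attains this value. Products and quotients of vectors of $\C^E$ are taken entrywise, and $\one$ is the all-ones vector. Orthogonality refers to the bilinear form $\lambda\cdot\mu=\sum_e\lambda_e\mu_e$.

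\section{Preliminaries}\label{sec:prelim}

\subsection{Measurements with skewed clocks}

The agents form $k$ nonempty classes, and $\kappa(v)$ is the class of agent $v$. At the reference time $t$, the clock of $v$ reads $w_{\kappa(v)}t+\tau_v$, with $w_{\kappa(v)}>0$. Independent oscillators correspond to $k=n$.

We use the broadcast scheme of \cite[Assumption~2b]{wen}, which is also the one considered in \cite[Section~6]{cros}. Agent $u$ is located at $x_u\in\R^d$. It emits one signal, at a known reading of its own clock, and this happens at an unknown reference time $t_u$. For an agent that only listens, any reading can be chosen to define $t_u$.

An arc $uv$ means that $v$ timestamps the signal of $u$. Subtracting the emission reading of $v$ from this timestamp gives $w_{\kappa(v)}(\norm{x_u-x_v}/c+t_u-t_v)$, where $c$ is the speed of the signal. With $\beta_u=-ct_u$, the arc therefore measures
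\begin{equation}\label{eq:meas}
f_{uv}(x,\beta,w)=w_{\kappa(v)}\big(\norm{x_u-x_v}+\beta_v-\beta_u\big).
\end{equation}
This is a pseudorange multiplied by the skew of the receiver. Since the emission readings are known, replacing $(\tau,w)$ by $(\beta,w)$ is a smooth change of variables. We call $\beta_u$ the bias of $u$.

\subsection{Related rigidities}

In pseudorange rigidity \cite{cros} and coordinated rigidity \cite{sst}, the extra unknowns are \emph{added} to the lengths, and the resulting matroids are matroid unions. In \eqref{eq:meas} a skew \emph{multiplies} both a length and a bias difference, so it couples the two parts of the problem. For symmetrical JPC rigidity \cite{wen}, the lengths can be eliminated by subtracting the two constraints of each link. One-way links do not allow this.

Multiplicative unknowns appear in the planar angular constraints of \cite{angular}, and in Hadamard products of varieties. Bernstein \cite{bernstein} proved that the product of two linear spaces with rank functions $r_1,r_2$ has the matroid induced by $r_1+r_2-1$. Antolini, Dewar and Tanigawa \cite{adt} derived this from the Dilworth truncation method of Lov\'asz and Yemini \cite{ly}, and showed that the analogous formula fails for three factors. Our formula has the same shape. It does not follow from these results, because it involves three factors and one of them, the set of length vectors, is not linear.

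\subsection{Two results on matroids}

We use two classical theorems \cite[Chapters~41 and~42]{schrijver}.

\emph{Rado's theorem.} Let $(C_e)_{e\in E}$ be finite sets of vectors. A \emph{selection} takes one vector from $C_e$ for each $e$ in some subset of $E$. The largest size of a linearly independent selection is
\[
\min_{F\subseteq E}\Big\{|E\setminus F|+\dim\spn\bigcup_{e\in F}C_e\Big\}.
\]

\emph{The matroid union theorem.} For matroids on $E$ with rank functions $r_i$, the largest size of a union of independent sets, one from each matroid, is $\min_{F\subseteq E}\{|E\setminus F|+\sum_ir_i(F)\}$. It can be computed in polynomial time from independence tests for the matroids.

\section{Skewed pseudorange rigidity}\label{sec:rig}

\subsection{Skewed frameworks}

A \emph{skewed framework} $(\Gamma,p)$ consists of a directed graph, with its classes, and a configuration $p=(x,\beta,w)$. Two configurations are \emph{equivalent} if they give the same value to $f_e$ for every $e\in E$. The \emph{trivial transformations} are generated by the isometries of $\R^d$, the common shifts of the biases, and the scalings
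\[
(x,\beta,w)\mapsto(sx,s\beta,w/s),\qquad s>0.
\]
They preserve every measurement. The framework is \emph{rigid} if every equivalent configuration close enough to $p$ is the image of $p$ by a trivial transformation.

\begin{definition}
A configuration is \emph{generic} if the $n(d+1)$ entries of $(x,\beta)$ are algebraically independent over $\Q$. A graph is \emph{one-way between classes} if $\kappa(u)=\kappa(v)$ whenever both $uv$ and $vu$ are arcs.
\end{definition}

Links inside a class are unrestricted. For instance, a set of calibrated anchors can be represented by one class that carries all possible arcs.

\subsection{Generic rigidity}

For an arc $e=uv$, write $\ell_e=\norm{x_v-x_u}$ and $b_e=\beta_v-\beta_u$. The \emph{class of the arc} is $\kappa(v)$. We describe a velocity by $(\dot x,\dot\beta,\alpha)$, where $\alpha_j=-\dot w_j/w_j$. At a generic configuration, define the linear forms
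\begin{equation}\label{eq:AB}
A_e=\frac{(x_v-x_u)^\intercal(\dot x_v-\dot x_u)}{\ell_e^2}-\alpha_{\kappa(v)},
\qquad
B_e=\frac{\dot\beta_v-\dot\beta_u}{b_e}-\alpha_{\kappa(v)}.
\end{equation}
Their coefficients lie in the field $\Q(x,\beta)$. Differentiating \eqref{eq:meas} gives
\begin{equation}\label{eq:row}
df_e/w_{\kappa(v)}=\ell_eA_e+b_eB_e.
\end{equation}
The \emph{rigidity matrix} $\bm R_J(\Gamma,p)$ has the forms \eqref{eq:row} as its rows. As in \cite{cros}, the square roots $\ell_e$ can be separated from the rational coefficients.

\begin{lemma}\label{lem:roots}
At a generic configuration, the products $\prod_{\{u,v\}\in J}\norm{x_u-x_v}$, where $J$ ranges over the sets of unordered pairs of agents, are linearly independent over $\Q(x,\beta)$.
\end{lemma}
\begin{proof}
Independence over $\Q(x)$ is \cite[Lemmas~3 and~4]{cros}, and it uses $d\ge2$. The biases are algebraically independent over the algebraic closure of $\Q(x)$. So in a relation over $\Q(x,\beta)$ we may clear denominators and treat each monomial in $\beta$ separately.
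\end{proof}

Set $S_J=S_D+(n-1)+(k-1)$.

\begin{lemma}\label{lem:inf}
For any graph $\Gamma$ and generic $p$, $\rank\bm R_J(\Gamma,p)\le S_J$, with equality if and only if $(\Gamma,p)$ is rigid.
\end{lemma}
\begin{proof}
We follow Asimow and Roth \cite{ar}. Each minor of $\bm R_J$ is a combination of the products in Lemma~\ref{lem:roots}, whose coefficients are rational functions over $\Q$. If the minor vanishes at $p$, these coefficients vanish at $p$, and hence identically. The rank is therefore a constant $r$ near $p$. Near $p$, the equivalent configurations then form a manifold of dimension $n(d+1)+k-r$.

The orbit of $p$ under the trivial transformations consists of equivalent configurations. Its dimension is $(nd-S_D)+2=n(d+1)+k-S_J$. Thus $r\le S_J$, and the orbit contains a neighborhood of $p$ in the manifold exactly when $r=S_J$.
\end{proof}

\section{Characterization of generic skewed rigidity}\label{sec:char}

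Fix a generic configuration. We first reduce the problem to the system in which each arc supplies both forms $A_e$ and $B_e$. We then compute the rank of that system. For $F\subseteq E$, let
\[
h(F)=\dim\spn\{A_e,B_e: e\in F\}.
\]
This number is the same at all generic configurations.

\begin{lemma}\label{lem:rado}
If $\Gamma$ is one-way between classes, then $\rank\bm R_J(\Gamma,p)$ is the largest size of an independent selection from the sets $\{A_e,B_e\}$. Hence
\begin{equation}\label{eq:rado}
\rank\bm R_J(\Gamma,p)=\min_{F\subseteq E}\{|E\setminus F|+h(F)\}.
\end{equation}
For an arbitrary graph, the right-hand side is an upper bound on the rank.
\end{lemma}
\begin{proof}
By \eqref{eq:row}, the rows indexed by $F$ have rank at most $h(F)$. This gives the upper bound. By Rado's theorem, it remains to prove the following: if a set $I\subseteq E$ indexes an independent selection, then the rows indexed by $I$ are independent.

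Suppose that $I$ contains opposite arcs $e$ and $e'$. They have the same class, so $A_{e'}=A_e$, $B_{e'}=B_e$ and $b_{e'}=-b_e$. The selection must use both $A_e$ and $B_e$, and an invertible row operation replaces the two rows $\ell_eA_e\pm b_eB_e$ by these forms. Do this for all opposite pairs. The remaining arcs form a set $I_1\subseteq I$ and join distinct pairs of agents.

Choose $|I|$ columns on which the selection has a nonzero determinant. By multilinearity, the determinant of the modified rows on these columns is
\[
\sum_{J\subseteq I_1}\Big(\Delta_J\prod_{e\in I_1\setminus J}b_e\Big)\prod_{e\in J}\ell_e.
\]
Here $\Delta_J\in\Q(x,\beta)$ is the determinant obtained with $A_e$ for $e\in J$ and $B_e$ for $e\in I_1\setminus J$. One of the $\Delta_J$ is nonzero, so the sum is nonzero by Lemma~\ref{lem:roots}.
\end{proof}

Without skews, the forms $A_e$ and $B_e$ would involve disjoint sets of variables, and $h$ would be $r_D+r_S$. To account for the shared variables $\alpha$, let $r_W(F)$ be the number of classes that receive an arc of $F$. This is the rank function of a partition matroid. For $F\ne\emptyset$, set
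\begin{equation}\label{eq:g}
g(F)=r_D(F)+r_S(F)+r_W(F)-1.
\end{equation}

Ranks do not change if we allow complex velocities. Consider the space
\[
L=\{(z_v-z_u)_{uv\in E}: z\in\C^V\}\subseteq\C^E.
\]
It contains $b$. It also contains the vectors $a,y^2,\dots,y^d$ obtained by taking for $z$ each of the $d$ coordinates of the positions, and $\ell^2=a^2+\sum_i(y^i)^2$. Let
\[
T=aL+y^2L+\dots+y^dL,\qquad
H=\{\eta\in\C^E:\eta_e\text{ depends only on the class of }e\}.
\]
The space $T$ is the column space of the distance rigidity matrix. So $T$, $L$ and $H$ have dimensions $r_D(E)$, $r_S(E)$ and $r_W(E)$. The linear map $((A_e)_e,(B_e)_e)$ has image $(T/\ell^2\times L/b)+\{(\eta,\eta):\eta\in H\}$. Therefore
\begin{equation}\label{eq:h}
h(E)=r_D(E)+r_S(E)+r_W(E)-\dim\big(H\cap T/\ell^2\cap L/b\big).
\end{equation}
The intersection contains $\one$, so $h(E)\le g(E)$ when $E\neq\emptyset$.

For a lower bound we flatten the configuration onto its first axis. Let $h_0$ be defined like $h$, with the denominator $\ell_e^2$ in \eqref{eq:AB} replaced by $a_e^2$. Multiplying the last $d-1$ coordinates of every position by a rational $\epsilon\ne0$ keeps the configuration generic. After dividing the corresponding columns by $\epsilon$, the matrix defining $h$ tends to the one defining $h_0$ as $\epsilon\to0$. Hence
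\begin{equation}\label{eq:flat}
h(F)\ge h_0(F)\qquad\text{for all }F\subseteq E.
\end{equation}
The next lemma is the core of the argument. It is proved in Appendix~\ref{app}.

\begin{lemma}[Splitting]\label{lem:split}
Let $E$ be any nonempty set of arcs. Either $h_0(E)=g(E)$, or there is a nonempty proper subset $F\subset E$ such that $h_0(E)\ge h_0(F)+h_0(E\setminus F)$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{the:rank}
Let $(\Gamma,p)$ be a generic skewed framework in $\R^d$, $d\ge2$, whose graph is one-way between classes. Then
\begin{equation}\label{eq:main}
\rank\bm R_J(\Gamma,p)=\min\Big\{|F_0|+\sum_{i=1}^m\big(r_D(F_i)+r_S(F_i)+r_W(F_i)-1\big)\Big\},
\end{equation}
where the minimum is over all $m\ge0$ and all partitions $E=F_0\sqcup F_1\sqcup\dots\sqcup F_m$ with $F_1,\dots,F_m$ nonempty. In particular, the rows are independent if and only if
\begin{equation}\label{eq:count}
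|F|\le r_D(F)+r_S(F)+r_W(F)-1\qquad\text{for every nonempty }F\subseteq E.
\end{equation}
For an arbitrary directed graph, the right-hand side of \eqref{eq:main} is an upper bound on the rank.
\end{theorem}
\begin{proof}
Let $F\subseteq E$ be nonempty. The function $h$ is subadditive, and \eqref{eq:h} applies to every set of arcs. So $h(F)\le\sum_ig(F_i)$ for every partition of $F$ into nonempty sets.

By Lemma~\ref{lem:split} and induction on $|F|$, some partition satisfies $h_0(F)\ge\sum_ig(F_i)$. With \eqref{eq:flat}, this gives
\[
h(F)=\min_{F=F_1\sqcup\dots\sqcup F_m}\ \sum_{i=1}^mg(F_i).
\]
Substituting in Lemma~\ref{lem:rado}, with $F_0=E\setminus F$, proves \eqref{eq:main} and the last assertion.

If \eqref{eq:count} holds, every partition has value at least $|E|$. If it fails for $F$, the partition $F_0=E\setminus F$, $F_1=F$ has value less than $|E|$.
\end{proof}

Theorem~\ref{the:rank} contains \cite[Theorem~1]{cros}. Indeed, let $k=1$. Every graph is then one-way between classes. The scaling motion shows that the single skew column is a combination of the other columns, so $\bm R_J$ has the rank of the pseudorange rigidity matrix, which does not depend on $\beta$. Moreover $g=r_D+r_S$ is subadditive, so one may take $m\le1$ in \eqref{eq:main}. This is the rank formula for the union of the distance rigidity matroid and the graphic matroid.

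For $k>1$, the directions of the arcs enter \eqref{eq:main} only through $r_W$. The decomposition of \cite{cros} acquires a third part, and an arc has to be doubled, as in \cite{ly}.

\begin{corollary}\label{cor:dec}
Let $\Gamma$ be one-way between classes. The following are equivalent.
\begin{enumerate}
\item Some generic skewed framework on $\Gamma$ is rigid in $\R^d$.
\item Every generic skewed framework on $\Gamma$ is rigid in $\R^d$.
\item There is a set $E'\subseteq E$ of $S_J$ arcs with the following property. After a second copy of any one of its arcs is added, $E'$ can be partitioned into a distance rigid graph on $V$, a spanning tree, and a set of $k$ arcs, one received by each class.
\end{enumerate}
In this case we say that $\Gamma$ is rigid in $\R^d$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:inf} and Theorem~\ref{the:rank}, each of the first two statements means that some set $E'$ of $S_J$ arcs satisfies \eqref{eq:count}.

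Treat a second copy of $e$ as parallel to $e$ in all three matroids. Then \eqref{eq:count} for $E'$ says that, for each $e\in E'$, every subset $F$ of $E'+e$ satisfies $|F|\le r_D(F)+r_S(F)+r_W(F)$. By the matroid union theorem, this means that $E'+e$ splits into three independent sets. Their sizes are at most $S_D$, $n-1$ and $k$, and they add up to $S_J+1=S_D+(n-1)+k$. So all three bounds are attained. Conversely, the three parts in the third statement have these sizes and are independent.
\end{proof}

\begin{corollary}\label{cor:algo}
For graphs that are one-way between classes, the generic rank of $\bm R_J$ can be computed in deterministic polynomial time from a test for distance rigidity in $\R^d$.
\end{corollary}
\begin{proof}
A rigidity test gives an independence test for $r_D$. A set with parallel elements is dependent. For any other set $F$, start from the complete graph and delete edges outside $F$ for as long as the graph stays rigid. Then $F$ is independent if and only if $S_D$ edges remain.

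As in the previous proof, \eqref{eq:count} can now be checked with one matroid union computation per arc. A maximal independent set of rows is built greedily.
\end{proof}

Deterministic polynomial-time tests for distance rigidity are given in \cite{jh} for $d=2$, and in the recent preprint \cite{algo3} for $d=3$. Corollary~\ref{cor:algo} transfers both to skewed frameworks.

\section{Design of one-way networks}\label{sec:design}

\subsection{Adding an agent}

In the planar example of \cite[Section~6]{cros}, a fifth agent is attached to a rigid network by four arcs. The result is rigid when all four arcs point to the new agent, and flexible when all point away from it. Theorem~\ref{the:rank} decides every choice of directions, in every dimension.

\begin{corollary}\label{cor:add}
Let $\Gamma$ be one-way between classes and rigid in $\R^d$. Add an agent in a new class, and join it by one arc to each of $d+2$ distinct agents. The new graph is rigid if and only if at least one of these arcs points to the new agent.
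\end{corollary}
\begin{proof}
The number $S_J$ increases by $d+2$. If the new agent receives nothing, $r_W$ misses its class, and the rank is less than the new value of $S_J$.

Otherwise, add the new arcs to a basis of the rows of $\Gamma$. We check \eqref{eq:count} for a set $F$ made of a subset $F'$ of this basis and $j\ge1$ new arcs. If $F'=\emptyset$, then $g(F)\ge r_S(F)=j$. If $F'\ne\emptyset$, the new arcs increase $r_D$ by at least $\min(j,d)$ and $r_S$ by at least one. When $j=d+2$, they also increase $r_W$. Thus $g(F)\ge g(F')+j\ge|F|$.
\end{proof}

The first four agents of that example are joined in both directions. However, they form a rigid subnetwork, so their four variables $\alpha$ agree in every velocity in the kernel of $\bm R_J$. Merging them into one class therefore leaves the kernel unchanged, and the corollary applies. The same remark handles any two-way link inside a subnetwork already known to be rigid.

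\subsection{Choosing the directions}

Suppose that the available links form a simple graph $G$, and that each link is to be used in one direction of our choice.

\begin{theorem}\label{the:orient}
A simple graph $G$ has an orientation that is rigid in $\R^d$ if and only if it has three edge-disjoint spanning subgraphs such that the first is distance rigid, the second is connected, and the third becomes connected when each class is identified to one vertex.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rado}, the largest rank of an orientation is the largest size of an independent selection from the sets $\{A_{uv},B_{uv},A_{vu},B_{vu}\}$, one set for each edge of $G$. By Rado's theorem it equals $\min_F\{|E(G)\setminus F|+h(F^{\pm})\}$, where $F^\pm$ contains both arcs of each edge of $F$.

Apply \eqref{eq:h} to $F^\pm$. A vector of $L/b$ takes equal values on opposite arcs. So a vector in the intersection assigns the same value to any two classes joined by an edge of $F$. Conversely, a vector of $H$ with this property is constant on each connected component of $F$, and hence lies in $T/\ell^2$ and in $L/b$. It follows that
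\[
h(F^\pm)=r_D(F)+r_S(F)+r_C(F),
\]
where $r_C$ is the graphic rank after each class is identified to one vertex. By the matroid union theorem, the largest rank is $S_D+(n-1)+(k-1)$ exactly when the three subgraphs exist.
\end{proof}

For independent oscillators ($k=n$), the least number of measurements in a rigid network is therefore exactly $S_J$ when $n$ is large. Indeed, the graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $0<|i-j|\le d$ is distance rigid. For large $n$ its complement contains two edge-disjoint Hamilton cycles, by Dirac's theorem. So the complete graph has a rigid orientation, and we keep a basis of its rows. In $\R^3$ this gives $5n-8$ measurements, whereas a rigid network with only two-way links needs at least $2S_D=6n-12$.

\section{Conclusion}\label{sec:concl}

The rank theorem for pseudorange frameworks extends to clocks with unknown skews, provided that links between different classes are one-way. The rigidity matroid is then induced by $r_D+r_S+r_W-1$. This characterizes generic JPC rigidity of one-way broadcast networks in terms of distance rigidity, in every dimension $d\ge2$.

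We do not know whether \eqref{eq:main} remains an equality when opposite arcs join different classes. The hypothesis is used only in Lemma~\ref{lem:rado}, where two such arcs would share one square root. Global rigidity, and schemes with several broadcasts per agent, are also not treated here.

\appendix
\section{Proof of Lemma~\ref{lem:split}}\label{app}

We interpret the dependencies between the rows through critical points of the functions $\sum_e\lambda_e\log z_e$. Non-isolated critical points of such functions are related to level sets of monomials in \cite{cdfv}. The residue argument of Step~2 is in the spirit of Ax \cite{ax}, and the limit in Step~3 is the usual initial degeneration of a linear space \cite{ak}. Flattening is what lets us apply these tools to positions and biases at once: it turns distance equilibrium into conditions on a gradient and a Hessian over the space $L$ that also carries the biases.

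For a subspace $N\subseteq\C^E$, let $N^\circ$ be its set of vectors with no zero entry, and let $P(N)=N^\circ\times N^{d-1}\times N^\circ$. For $\xi=(a,y^2,\dots,y^d,b)\in P(N)$, let $\Sigma_N(\xi)$ be the space of pairs $(\lambda,\mu)\in\C^E\times\C^E$ such that
\begin{equation}\label{eq:stress}
\lambda/a\perp N,\qquad \lambda y^i/a^2\perp N\quad(2\le i\le d),\qquad \mu/b\perp N,\qquad\lambda+\mu\perp H.
\end{equation}
Write $\varphi_\lambda(z)=\sum_e\lambda_e\log z_e$, using local branches of the logarithm. The condition $\lambda/a\perp N$ says that $a$ is a critical point of $\varphi_\lambda$ restricted to $N$.

Let $\xi\in P(L)$ come from a generic configuration. It lies on no proper subvariety of $P(L)$ defined over $\Q$. The space $\Sigma_L(\xi)$ is the space of dependencies between the $2|E|$ forms that define $h_0(E)$. For $F\subseteq E$, the dependencies supported on $F$ are given by \eqref{eq:stress} with the projections $L_F$ and $H_F$ of $L$ and $H$ to $\C^F$. Their generic dimension is
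\[
s(F)=2|F|-h_0(F).
\]

Put $Z=H\cap T/a^2$. The computation that gave \eqref{eq:h} also gives
\[
h_0(E)=g(E)+1-\dim(Z\cap L/b),
\]
and $\one\in Z\cap L/b$. Assume that $h_0(E)\ne g(E)$, so that $\dim(Z\cap L/b)\ge2$. We must find a nonempty proper subset $F$ with $s(E)\le s(F)+s(E\setminus F)$.

\medbreak\noindent\emph{Step 1: a curve of critical points.}
Keep $a$ and the $y^i$ fixed, so that $Z$ is fixed. Since $\xi$ is generic, the dimension of $Z\cap L/z$ is constant for $z\in L$ near $b$. We can thus choose $\zeta(z)\in Z\cap L/z$, holomorphic in $z$, with $\zeta(b)\notin\C\one$. Then $z\mapsto z\zeta(z)$ is a vector field on a neighborhood of $b$ in $L$.

Let $(\lambda,\mu)\in\Sigma_L(\xi)$. Since $\lambda\perp T/a^2$ and $\lambda+\mu\perp H$, we have $\mu\perp Z$. The derivative of $\varphi_\mu$ along the vector field is $\mu\cdot\zeta(z)=0$. So the local flow preserves $\varphi_\mu|_L$, and it carries the critical point $b$ to critical points. Also, $\zeta$ takes values in $H$, so $z/b\in H$ along the trajectory of $b$. This trajectory therefore lies in the algebraic set
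\[
Y=\{z\in L^\circ: z/b\in H,\ \text{ and }\mu/z\perp L\text{ for all }(\lambda,\mu)\in\Sigma_L(\xi)\}.
\]
It is not tangent to the line $\C b$. Hence some irreducible component of $Y$ through $b$ is not contained in $\C b$. Any two points of an irreducible variety lie on an irreducible curve in it. So there is an irreducible algebraic curve $\gamma\subseteq Y$ through $b$ that is not contained in $\C b$.

\medbreak\noindent\emph{Step 2: a monomial map.}
Let $\tilde\gamma$ be the smooth projective model of $\gamma$. The coordinates $z_e$ are nonzero rational functions on it. For $q\in\tilde\gamma$, let $\ord_q\in\Z^E$ be the vector of their orders at $q$. The ratio $z_e/z_f$ is constant when $e$ and $f$ have the same class, so $\ord_q\in H$. Define
\[
U=\{\lambda\in\C^E:\lambda\cdot\ord_q=0\text{ for all }q\in\tilde\gamma\}.
\]
This space is defined over $\Q$ and contains $H^\perp$.

For $(\lambda,\mu)\in\Sigma_L(\xi)$, the form $\sum_e\mu_e\,dz_e/z_e$ vanishes on $\tilde\gamma$, because $\gamma\subseteq Y$. Its residue at $q$ is $\mu\cdot\ord_q$, so $\mu\in U$. Since $\lambda+\mu\in H^\perp$, also $\lambda\in U$. Thus
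\begin{equation}\label{eq:inU}
\Sigma_L(\xi)\subseteq U\times U.
\end{equation}
This inclusion is the equality of the ranks of two matrices whose entries are rational functions of $\xi$ over $\Q$. As $\xi$ is generic, it holds on a dense Zariski open subset of $P(L)$.

Choose a basis $m^1,\dots,m^u\in\Z^E$ of $U$, and define
\[
\pi:(\C^*)^E\to(\C^*)^u,\qquad \pi(z)=\Big(\prod_ez_e^{m^j_e}\Big)_{1\le j\le u}.
\]
The components of $\pi$ have no zeros or poles on $\tilde\gamma$. So $\pi$ is constant on $\gamma$, with value $\pi(b)$.

Since $b\in\gamma\not\subseteq\C b$, some ratio $z_e/z_f$ is not constant, and it has a zero at some $q\in\tilde\gamma$. The vector $\nu=\ord_q$ is then not constant. Let $F$ be the set of arcs on which $\nu$ is largest. It is a nonempty proper subset of $E$. As $\nu\in H$, it contains all or none of the arcs of each class, and so
\begin{equation}\label{eq:HF}
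H_F\times\{0\}\subseteq H.
\end{equation}

\medbreak\noindent\emph{Step 3: a degeneration of $L$ with the same image.}
For each value $j$ of $\nu$, take the vectors of $L$ that vanish on $\{e:\nu_e>j\}$, and project them to the coordinates $\{e:\nu_e=j\}$. Let $L'\subseteq\C^E$ be the direct sum of the resulting spaces. It is defined over $\Q$ and has the same dimension as $L$. The summand for the largest $j$ is $L_F$, so
\begin{equation}\label{eq:LF}
L_F\times\{0\}\subseteq L'.
\end{equation}

For $t\in\C^*$, write $t^{-\nu}=(t^{-\nu_e})_e$. If $l\in L$ vanishes on $\{e:\nu_e>j\}$, then $t^jt^{-\nu}l$ tends, as $t\to0$, to the projection of $l$ to $\{e:\nu_e=j\}$. By equality of dimensions, $t^{-\nu}L$ tends to $L'$ in the Grassmannian. Take for $t$ a local coordinate of $\tilde\gamma$ centered at $q$. Then $t^{-\nu}z(t)$ has a limit $\bar b$ with no zero entry, and $\bar b\in L'^\circ$.

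Let $W$ be the Zariski closure of $\pi(L^\circ)$ in $(\C^*)^u$. It is irreducible. Since $\nu\perp U$, we have $\pi(t^{-\nu}z)=\pi(z)$ for all $z$. Passing to the limit gives
\[
\pi(L'^\circ)\subseteq W\qquad\text{and}\qquad\pi(\bar b)=\pi(b).
\]
The closure of $\pi(L'^\circ)$ is defined over $\Q$. Its preimage in $L^\circ$ contains the generic point $b$, so this preimage is all of $L^\circ$. Hence \emph{both $\pi(L^\circ)$ and $\pi(L'^\circ)$ are dense in $W$.}

\medbreak\noindent\emph{Step 4: the dependencies can be read on $W$.}
Let $N$ be $L$ or $L'$. By generic smoothness, there is a dense open set $N^*\subseteq N^\circ$ on which $\pi$ is a submersion to the smooth locus of $W$.

For $\lambda=\sum_jc_jm^j\in U$, let $\psi_\lambda$ be the restriction to $W$ of $\sum_jc_j\log\omega_j$, where the $\omega_j$ are the coordinates of $(\C^*)^u$. Locally $\varphi_\lambda|_N=\psi_\lambda\circ\pi$, up to a constant. So for $a'\in N^*$, the condition $\lambda/a'\perp N$ holds if and only if $\pi(a')$ is a critical point of $\psi_\lambda$. In that case the Hessian of $\varphi_\lambda|_N$ at $a'$, which is
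\[
(y,l)\mapsto-\sum_e\lambda_ey_el_e/a_e'^2,
\]
is the pullback of the Hessian of $\psi_\lambda$ by the surjection $d\pi_{a'}$. Hence, for $y\in N$, the condition $\lambda y/a'^2\perp N$ holds if and only if $d\pi_{a'}(y)$ lies in the kernel of the Hessian of $\psi_\lambda$.

For $\eta=(a',y'^2,\dots,y'^d,b')\in N^*\times N^{d-1}\times N^*$, set
\[
\Pi(\eta)=\big(\pi(a'),\,d\pi_{a'}(y'^2),\dots,d\pi_{a'}(y'^d),\,\pi(b')\big).
\]
We have shown that \emph{$\Sigma_N(\eta)\cap(U\times U)$ depends only on $\Pi(\eta)$, and not on whether $N$ is $L$ or $L'$.} The map $\Pi$ takes its values in the variety of tuples made of a smooth point of $W$, $d-1$ tangent vectors at that point, and a second smooth point. This variety is irreducible. By Step~3 and the surjectivity of $d\pi$, the map $\Pi$ is dominant for both choices of $N$.

\medbreak\noindent\emph{Step 5: comparison of dimensions.}
Choose a dense open set $O\subseteq P(L)$ on which $\Pi$ is defined, the inclusion \eqref{eq:inU} holds, and the dependencies supported on $E$ and on $E\setminus F$ have dimensions $s(E)$ and $s(E\setminus F)$.

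By \eqref{eq:LF}, restriction to $F$ is a dominant map $P(L')\to P(L_F)$. So there is a dense open set $O'\subseteq P(L')$ on which $\Pi$ is defined and the system \eqref{eq:stress} for $L_F$ and $H_F$, at the restricted point, has a solution space of dimension $s(F)$.

By Chevalley's theorem, $\Pi(O)$ and $\Pi(O')$ contain dense open subsets of the same irreducible variety. Hence there are $\eta\in O$ and $\eta'\in O'$ with $\Pi(\eta)=\Pi(\eta')$. By \eqref{eq:inU} and Step~4,
\[
\Sigma_L(\eta)\subseteq\Sigma_{L'}(\eta').
\]
Now restrict the pairs in $\Sigma_L(\eta)$ to the coordinates in $F$. By this inclusion, \eqref{eq:HF} and \eqref{eq:LF}, the restrictions solve \eqref{eq:stress} for $L_F$ and $H_F$ at $\eta'|_F$. So the image of the restriction map has dimension at most $s(F)$. Its kernel consists of the dependencies at $\eta$ supported on $E\setminus F$, and has dimension $s(E\setminus F)$. Therefore $s(E)\le s(F)+s(E\setminus F)$, which is the inequality $h_0(E)\ge h_0(F)+h_0(E\setminus F)$. \qed

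\end{document}
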